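# A Short Proof of a Well-Posedness Criterion for Mixed Quasivariational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Hadjisavvas, Schaible and Yao proved that a mixed quasivariational-like inequality in a Banach space is well-posed exactly when its approximate solution sets are nonempty and their diameters tend to zero. Besides convexity and continuity conditions on the data, they assume an $\eta$-monotone, upper hemicontinuous operator with weak* compact convex values, and a Mosco continuous constraint map satisfying an interior condition. We give a short, elementary proof of this theorem, which tests the approximate inequalities at a single point. It needs no auxiliary lemmas from the literature, and one continuity hypothesis becomes unnecessary. The companion criteria follow from the same construction, under their original hypotheses.

**Keywords** Mixed quasivariational-like inequalities · Well-posedness · Upper hemicontinuity · Mosco convergence · Measure of noncompactness

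## 1 Introduction

Throughout, $K$ is a nonempty closed convex set in a real Banach space $E$ with dual $E^*$. The data are two nonempty-valued maps $S:K\to2^K$ and $F:K\to2^{E^*}$, a map $\eta:K\times K\to E$, and a function $f:K\to\mathbb R$. A point $x\in K$ solves the mixed quasivariational-like inequality if there is $u\in F(x)$ with

$$\text{(MQVLI)}\qquad x\in S(x)\quad\text{and}\quad\langle u,\eta(x,y)\rangle+f(x)-f(y)\le0,\quad\forall y\in S(x).$$

The ordinary quasivariational inequality is the case where $f=0$, $\eta(x,y)=x-y$ and $F$ is single-valued.

Well-posedness in that case was studied by Lignola (Ref. [6]). For (MQVLI), Ceng, Hadjisavvas, Schaible and Yao (Ref. [2], Theorem 3.1) characterized it through the diameters of the approximate solution sets. Related criteria were later obtained for $\alpha$-well-posedness (Ref. [10]), for systems (Ref. [3]) and for hemivariational problems (Ref. [8]). Sofonea and Xiao (Ref. [14]) and Dey and Reich (Ref. [4]) give direct proofs of criteria of this type. Their constraint sets are fixed, however, and their operators are respectively single-valued and Hausdorff continuous, so they do not cover the theorem of Ref. [2].

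The difficulty in that theorem is to show that the limit $x$ of an approximating sequence $\{x_n\}_n$ is a solution. The original proof, which is the simplest earlier one known to us under these hypotheses, has four stages:

1. A lemma quoted from Lignola and Morgan (Ref. [7]) leads to a Minty-type inequality on $\operatorname{int}S(x)$.
2. A subnet argument, using compactness of the image of a segment and closedness of the graph over it, gives an element of $F(x)$ for each test point.
3. Sion's minimax theorem (Ref. [13]) makes this element independent of the test point.
4. Continuity of upper semicontinuous concave functions on segments extends the inequality to all of $S(x)$.

Here we argue in the opposite direction. If $x$ is not a solution, we construct one point $p$ at which the approximate inequalities fail for large $n$. Only a single strict inequality has to be preserved, and strict inequalities survive small perturbations. Stages 2 and 4 thus reduce to the definitions of hemicontinuity and concavity. An explicit convex combination shows that $p$ is feasible, and replaces the quoted lemma. Minimizing a finite sum of squares replaces Sion's theorem.

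The individual devices are classical, and the contribution is their arrangement. The sum of squares is the nearest-point proof of a theorem of the alternative (cf. Refs. [5, 15], and Ref. [1] for the separation approach to minimax). Moving along a segment is Minty's device (Ref. [9]), which Ref. [2] also uses. Separating first and moving afterwards is how one usually proves maximality of an upper semicontinuous monotone map (Ref. [11]). The convex combination adapts the proof of the line segment principle (Ref. [12], Theorem 6.1).

Section 2 contains the definitions. Section 3 proves the main theorem and then its variants. Section 4 treats problems with several solutions.

## 2 Preliminaries

For $x,y\in K$ and $v\in E^*$, write

$$\phi_x(v,y)=\langle v,\eta(x,y)\rangle+f(x)-f(y).$$

As a function of $v$, this is affine and weak* continuous.

Sets $S_n\subseteq E$ *Mosco converge* to $S_o$ if every point of $S_o$ is the norm limit of a sequence $y_n\in S_n$, and $S_o$ contains the limit of every weakly convergent sequence $y_k\in S_{n_k}$ with $n_1<n_2<\cdots$.

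The map $F$ is *norm-to-weak\* upper semicontinuous* if, for each $x\in K$, any weak* open set containing $F(x)$ also contains $F(x')$ for all $x'\in K$ near $x$. It is *upper hemicontinuous* if its restriction to each segment in $K$ has this property.

**Definition 2.1** The map $F$ is *$\eta$-monotone* if $\langle u-v,\eta(x,y)\rangle\ge0$, that is, $\phi_x(v,y)\le\phi_x(u,y)$, whenever $x,y\in K$, $u\in F(x)$ and $v\in F(y)$. It is *$\eta$-pseudomonotone with respect to $f$* if, for all such $x,y,u,v$, the inequality $\phi_x(u,y)\le0$ implies $\phi_x(v,y)\le0$.

The next two definitions are those of Ref. [2].

**Definition 2.2** A sequence $\{x_n\}_n$ in $K$ is *approximating* if there are $\varepsilon_n\downarrow0$ and $u_n\in F(x_n)$ with

$$d(x_n,S(x_n))\le\varepsilon_n,\qquad\phi_{x_n}(u_n,y)\le\varepsilon_n,\quad\forall y\in S(x_n).\tag{1}$$

It is *L-approximating* if there are $\varepsilon_n\downarrow0$ with

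$$d(x_n,S(x_n))\le\varepsilon_n,\qquad\phi_{x_n}(v,y)\le\varepsilon_n,\quad\forall y\in S(x_n),\ \forall v\in F(y).\tag{2}$$

**Definition 2.3** (MQVLI) is *well-posed* [*L-well-posed*] if it has exactly one solution and all approximating [L-approximating] sequences converge to it in norm.

For $\varepsilon>0$, the approximate solution sets are

$$Q_\varepsilon=\{x\in K: d(x,S(x))<\varepsilon,\ \ \exists u\in F(x)\ \forall y\in S(x):\ \phi_x(u,y)\le\varepsilon\},$$

$$L_\varepsilon=\{x\in K: d(x,S(x))<\varepsilon,\ \ \forall y\in S(x)\ \forall v\in F(y):\ \phi_x(v,y)\le\varepsilon\}.$$

**Remark 2.1** The following facts are immediate from the definitions.

(a) The sets $Q_\varepsilon$ increase with $\varepsilon$. Each contains all solutions and a tail of every approximating sequence. Any choice of $x_n\in Q_{1/n}$ gives an approximating sequence.

(b) If $F$ is $\eta$-pseudomonotone with respect to $f$, then (a) also holds for $L_\varepsilon$ and L-approximating sequences.

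(c) If $F$ is $\eta$-monotone, every approximating sequence is L-approximating.

## 3 Case of a Unique Solution

The following is Theorem 3.1 of Ref. [2], except that no continuity of $\eta$ in its second variable is required.

**Theorem 3.1** *Let $f$ be convex and lower semicontinuous. Let $\eta(x,x)=0$ for all $x\in K$, and let $\eta(\cdot,y)$ be norm-to-weak continuous for all $y\in K$. Suppose that:*

(i) *$S$ has convex values, and $S(x_n)$ Mosco converges to $S(x)$ whenever $x_n\to x$ in $K$;*

(ii) *whenever $\{x_n\}_n$ converges in $K$, the set $\bigcap_{n\ge m}S(x_n)$ has an interior point for some $m$;*

(iii) *$F$ has weak\* compact convex values, and is upper hemicontinuous and $\eta$-monotone;*

(iv) *$\langle v,\eta(x,\cdot)\rangle$ is concave for all $v\in F(K)$ and $x\in K$.*

*Then (MQVLI) is well-posed if and only if*

$$Q_\varepsilon\ne\emptyset\ \text{ for all }\varepsilon>0,\qquad\lim_{\varepsilon\to0}\operatorname{diam}Q_\varepsilon=0.\tag{3}$$

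All the work is in the next lemma.

**Lemma 3.1** *Assume the hypotheses of Theorem 3.1, except possibly $\eta$-monotonicity. If an L-approximating sequence $\{x_n\}_n$ converges to $x$, then $x$ solves (MQVLI).*

*Proof* Since $d(x_n,S(x_n))\to0$, there are $x_n'\in S(x_n)$ with $x_n'\to x$. Hence $x\in S(x)$ by (i). Put $\phi=\phi_x$. For $v\in F(K)$, the function $\phi(v,\cdot)$ is concave on $K$ and vanishes at $x$. Suppose that $x$ is not a solution.

*Step 1: there is $y\in S(x)$ with $\phi(\cdot,y)>0$ on $F(x)$.* The weak* open sets $\{v:\phi(v,y)>0\}$, $y\in S(x)$, cover $F(x)$. Let $y^1,\dots,y^k$ give a finite subcover. Write $r^+=\max\{r,0\}$, and let $u$ minimize $\sum_i(\phi(\cdot,y^i)^+)^2$ on the compact set $F(x)$. The numbers $a_i=\phi(u,y^i)^+$ are not all zero. For $v\in F(x)$, the derivative of this sum at $u$ along the segment $[u,v]\subseteq F(x)$ is nonnegative, that is,

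$$\sum_i a_i\phi(v,y^i)\ \ge\ \sum_i a_i\phi(u,y^i)=\sum_i a_i^2>0.$$

By concavity, $y=\sum_i a_iy^i/\sum_i a_i$ has the required property.

*Step 2: the test point.* By (ii), choose $z\in\operatorname{int}\bigcap_{n\ge m}S(x_n)$. On $F(x)$, the function $\phi(\cdot,y)$ has a positive minimum and $\phi(\cdot,z)$ is bounded. By concavity, we can therefore fix a small $s\in(0,1)$ such that $w=(1-s)y+sz$ satisfies $\phi(\cdot,w)>0$ on $F(x)$. By upper hemicontinuity, we can then fix a small $t\in(0,1)$ such that $\phi(\cdot,w)>0$ on $F(p)$, where $p=(1-t)x+tw$. Concavity and $\phi(v,x)=0$ give

$$\phi(v,p)\ge t\,\phi(v,w)>0,\qquad\forall v\in F(p).\tag{4}$$

*Step 3: the contradiction.* By (i), choose $y_n\in S(x_n)$ with $y_n\to y$, and define $z_n\in E$ by

$$p=(1-t)\,x_n'+t(1-s)\,y_n+ts\,z_n.\tag{5}$$

Then $z_n\to z$. So for large $n$ we have $z_n\in S(x_n)$, and (5) gives $p\in S(x_n)$. Fix $v\in F(p)$. The function $x'\mapsto\phi_{x'}(v,p)$ is lower semicontinuous, so (2) yields

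$$\phi(v,p)\le\liminf_n\phi_{x_n}(v,p)\le0.$$

This contradicts (4). □

*Proof of Theorem 3.1* What remains is the usual nested sets argument. Assume (3) and pick $x_n\in Q_{1/n}$. This is a Cauchy sequence, and its limit $x\in K$ is a solution by Remark 2.1 and Lemma 3.1. Each $Q_\varepsilon$ contains all solutions and a tail of every approximating sequence. Since the diameters tend to zero, $x$ is the only solution and all approximating sequences converge to it.

Conversely, let the problem be well-posed with solution $x$. Then $x\in Q_\varepsilon$ for all $\varepsilon>0$. If the diameters did not tend to zero, there would be $\delta>0$ and $x_n\in Q_{1/n}$ with $\|x_n-x\|>\delta$ for all $n$. This approximating sequence would not converge to $x$. □

The main theorem is now proved. Convexity of the values of $F$ was used only in Step 1. The following example shows that it cannot be dropped, even in the plane, so every proof needs a step that uses it.

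**Remark 3.1** Let $K$ be the closed unit disc in $\mathbb R^2$, $S\equiv K$, $f=0$ and $\eta(x,y)=x-y$. Consider the convex function

$$g(a,b)=\max\{a+3b^2,\,-a+b^2\}=|a+b^2|+2b^2.$$

Set $F(x)=\partial g(x)$ for $x\ne0$, and $F(0)=\{(1,0),(-1,0)\}\subseteq\partial g(0)$. Then $F$ is monotone, compact-valued, and upper semicontinuous away from $0$. A line through $0$ meets the parabola $a=-b^2$ in at most one other point. At its nonzero points near $0$, the value of $F$ is therefore $\{(1,6b)\}$ or $\{(-1,2b)\}$, so $F$ is upper hemicontinuous. Thus all hypotheses of Theorem 3.1 hold except convexity of $F(0)$.

For small $b\ne0$ we have $(0,4b)\in F(-b^2,b)$, so every $Q_\varepsilon$ is nonempty. Testing with $y=0$ gives $Q_\varepsilon\subseteq\{g\le\varepsilon\}$. Hence (3) holds, and only $0$ could be a solution. But neither element of $F(0)$ satisfies the required inequality.

Ref. [2] also has a version (its Theorem 3.2) in which stronger continuity replaces monotonicity and condition (ii). The same construction proves it.

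**Theorem 3.2** *Let $f$ be convex and continuous, and let $\eta$ be jointly norm continuous with $\eta(x,x)=0$ for all $x\in K$. Let $F$ be norm-to-weak\* upper semicontinuous with weak\* compact convex values. Assume conditions (i) and (iv) of Theorem 3.1. Then (MQVLI) is well-posed if and only if (3) holds.*

**Lemma 3.2** *Under the hypotheses of Theorem 3.2, if an approximating or L-approximating sequence $\{x_n\}_n$ converges to $x$, then $x$ solves (MQVLI).*

*Proof* As before, $x\in S(x)$. Put $\phi=\phi_x$. Suppose that $q_n\to q$ and $r_n\to r$ in $K$, that $v_n\in F(q_n)$, and that $\phi(\cdot,r)>0$ on $F(q)$. We claim that

$$\liminf_n\phi_{x_n}(v_n,r_n)>0.\tag{6}$$

Compactness of $F(q)$ and upper semicontinuity give $\liminf_n\phi(v_n,r)>0$. They also show that $\{\langle v_n,e\rangle\}_n$ is bounded for each $e\in E$, so $\{v_n\}_n$ is bounded by the uniform boundedness principle. Continuity of $\eta$ and $f$ now gives $\phi_{x_n}(v_n,r_n)-\phi(v_n,r)\to0$, which proves (6).

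Suppose that $x$ is not a solution, and take $y$ from Step 1. If $\{x_n\}_n$ is approximating, choose $r_n\in S(x_n)$ tending to $y$, and take $q_n=x_n$ and $v_n=u_n$. Then (6) contradicts (1).

If $\{x_n\}_n$ is L-approximating, carry out Step 2 with $z=y$, which does not require (ii). This gives $p\in S(x)$ satisfying (4). Choose $q_n=r_n\in S(x_n)$ tending to $p$, and any $v_n\in F(q_n)$. Then (6) contradicts (2). □

*Proof of Theorem 3.2* Use Lemma 3.2 instead of Lemma 3.1 in the proof of Theorem 3.1. □

Both lemmas apply to L-approximating sequences, so they also give Theorems 3.3 and 3.4 of Ref. [2].

**Theorem 3.3** *Let $F$ be $\eta$-pseudomonotone with respect to $f$. Assume either the hypotheses of Theorem 3.1 without $\eta$-monotonicity, or those of Theorem 3.2. Then (MQVLI) is L-well-posed if and only if every $L_\varepsilon$ is nonempty and $\lim_{\varepsilon\to0}\operatorname{diam}L_\varepsilon=0$.*

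*Proof* Repeat the proof of Theorem 3.1 with $L_\varepsilon$ in place of $Q_\varepsilon$, using Remark 2.1(b) and Lemma 3.1 or 3.2. □

## 4 Well-Posedness in the Generalized Sense

For completeness, we deduce Theorems 4.1 and 4.2 of Ref. [2]. Given the two lemmas, the argument is standard (cf. Refs. [2, 4]).

**Definition 4.1** (MQVLI) is *well-posed* [*L-well-posed*] *in the generalized sense* if its solution set $\Omega$ is nonempty and each approximating [L-approximating] sequence has a norm cluster point in $\Omega$.

**Definition 4.2** The Kuratowski measure of noncompactness of $A\subseteq E$ is

$$\alpha(A)=\inf\{\delta>0: A\text{ is a finite union of sets of diameter at most }\delta\}.$$

**Theorem 4.1** *Under the hypotheses of Theorem 3.1 or 3.2, (MQVLI) is well-posed in the generalized sense if and only if*

$$Q_\varepsilon\ne\emptyset\ \text{ for all }\varepsilon>0,\qquad\lim_{\varepsilon\to0}\alpha(Q_\varepsilon)=0.\tag{7}$$

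*Under the hypotheses of Theorem 3.3, the same condition on $L_\varepsilon$ characterizes L-well-posedness in the generalized sense.*

*Proof* Assume (7). Approximating sequences then exist. Each has a tail in every $Q_\varepsilon$, so it is totally bounded and has a subsequence converging in $K$. The limit is a solution, by Remark 2.1(c) and Lemma 3.1, or by Lemma 3.2.

Conversely, assume well-posedness in the generalized sense. Then $\emptyset\ne\Omega\subseteq Q_\varepsilon$. Every sequence in $\Omega$ is approximating, so $\Omega$ is compact. Given $\delta>0$, let $U\supseteq\Omega$ be a finite union of open balls of radius $\delta$. Some $Q_{1/n}$ lies in $U$, since otherwise points $x_n\in Q_{1/n}\setminus U$ would form an approximating sequence with no cluster point in $\Omega$. Hence $\alpha(Q_\varepsilon)\le2\delta$ for all small $\varepsilon$.

The proof for $L_\varepsilon$ is the same, using Remark 2.1(b). □

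## References

1. Borwein, J.M., Zhuang, D.: On Fan's minimax theorem. Math. Program. **34**, 232–234 (1986)
2. Ceng, L.C., Hadjisavvas, N., Schaible, S., Yao, J.C.: Well-posedness for mixed quasivariational-like inequalities. J. Optim. Theory Appl. **139**, 109–125 (2008)
3. Ceng, L.C., Lin, Y.C.: Metric characterizations of α-well-posedness for a system of mixed quasivariational-like inequalities in Banach spaces. J. Appl. Math. **2012**, Article ID 264721 (2012)
4. Dey, S., Reich, S.: Levitin-Polyak well-posedness of split multivalued variational inequalities. arXiv:2311.18060 (2023)
5. Fan, K., Glicksberg, I., Hoffman, A.J.: Systems of inequalities involving convex functions. Proc. Am. Math. Soc. **8**, 617–622 (1957)
6. Lignola, M.B.: Well-posedness and L-well-posedness for quasivariational inequalities. J. Optim. Theory Appl. **128**, 119–138 (2006)
7. Lignola, M.B., Morgan, J.: Semicontinuity and episemicontinuity: equivalence and applications. Boll. Unione Mat. Ital. **8B** (1994)
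8. Liu, Z., Zeng, S., Zeng, B.: Well-posedness for mixed quasi-variational-hemivariational inequalities. Topol. Methods Nonlinear Anal. **47**, 561–578 (2016)
9. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
10. Peng, J.W., Tang, J.: α-well-posedness for mixed quasi variational-like inequality problems. Abstr. Appl. Anal. **2011**, Article ID 683140 (2011)
11. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
14. Sofonea, M., Xiao, Y.B.: Tykhonov well-posedness of elliptic variational-hemivariational inequalities. arXiv:1912.11340 (2019)
15. von Neumann, J., Morgenstern, O.: Theory of Games and Economic Behavior. Princeton University Press, Princeton (1944)
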